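# ON THE DESIGN-CONSISTENCY OF HIERARCHICAL BAYES ESTIMATORS WHEN THE NUMBER OF STRATA IS LARGE

Claude

*Autonomous unpublished manuscript*

We determine how far a hierarchical Bayes estimator of a stratum mean can lie from the stratum sample mean. The observations are treated as fixed, and the number $m$ of strata and the sample sizes $n_1,\dots,n_m$ may vary freely. For a general exponential family and link, under one integrability condition, the largest distance over a compact range of data has exact order $\min(1,\nu/n_m)$, where $\nu$ solves $\nu=\sum_{i<m}\min(1,n_i/\nu)$. Hence the limit found by Lahiri and Mukherjee holds uniformly if and only if $\sum_{i<m}\min(n_i,n_m)=o(n_m^2)$. The same condition decides whether their corrected estimator is design-consistent for all populations with values in that range. For normal, binary and Poisson data we give an explicit finite-sample bound, which is asymptotically exact in the normal case.

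**1. Introduction.** The subjective Bayesian treatment of finite populations goes back to Ericson [5]. Its hierarchical form is now a standard way to borrow strength across strata or small areas; see [7] and [14]. The resulting estimators ignore the survey weights and are generally not design-consistent. Remedies have been given by Prasad and Rao [13], Jiang and Lahiri [8] and Ghosh [6], among others. Lahiri and Mukherjee [9] proposed a simple one: find the limit of the hierarchical Bayes estimator as the sample size $n_m$ in the stratum of interest grows, and exchange this limit for a weighted direct estimator. Their main result, Theorem 3.1 of [9], gives the limit under two regularity conditions, and they identify it as the sample mean in three examples. The theorem gives no rate, and it holds fixed both the number $m$ of strata and the data of the other strata.

With these quantities fixed, the limit is an instance of Laplace's method. In a survey, however, every stratum mean changes from sample to sample, and $m$ is often large. The other strata supply the prior for the stratum of interest, and this prior can sharpen as fast as the likelihood. We show that the limit holds uniformly in the data exactly when

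$$\sum_{i<m}\min(n_i,n_m)=o(n_m^2).\tag{1.1}$$

For equal sample sizes this means $m=o(n_m)$. If the other sample sizes are bounded, it means $m=o(n_m^2)$.

In Section 2 we bound the logarithmic derivative of the prior supplied by the other strata and deduce a finite-sample inequality for the estimator. The step from a bounded logarithmic derivative to bounded shrinkage is a known integration by parts; see Diaconis and Ylvisaker [3] and Pericchi, Sansó and Smith [12]. Bhadra and Polson [1] recently obtained bounded shrinkage from heavy-tailed local priors in the Fay–Herriot model. Our contribution is the sharp dependence of the bound on $m$ and the $n_i$, with normal random effects.

In Section 3 we prove the main result, matching upper and lower bounds for a general family and link. Diaconis and Freedman [2] gave bounds that are uniform in the data for a multinomial sample with a fixed prior. Lyu and Welsh [11] let both the number and the sizes of the areas grow, in a model-based analysis of the nested error regression model. We know of no earlier necessary and sufficient condition, or sharp rate, for the limit in [9] when $m$ varies.

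Section 4 gives the consequences for design-consistency. All proofs are in the Appendix.

**2. The hierarchical Bayes estimator and a finite-sample bound.** We use the model of [9]. There are $m\ge2$ strata. Stratum $i$ has $N_i$ units, of which $n_i\ge 1$ are sampled, with sample mean $\bar y_i$. Given $\theta_i$, its values are independent with density

$$f(y|\theta_i,\phi)=\exp[\phi^{-1}\{y\theta_i-\psi(\theta_i)\}+\rho(y,\phi)].\tag{2.1}$$

Here $\theta_i$ lies in an open interval $\Theta$ on which $\psi$ is smooth and $\psi''>0$. The link $h$ is a $C^2$ map of $\Theta$ onto $\mathbb R$ with $h'>0$. Given $(\beta,r)$, the variables $\eta_i=h(\theta_i)$ are independent $N(\beta,r^{-1})$. The prior on $\beta$ is flat, and $r$ is independent of $\beta$ with probability density $\pi(r)\propto r^{b/2-1}e^{-ar/2}$, where $a,b>0$. Except in Theorem 2.3, $\phi$ is known.

Put $\mu(\eta)=\psi'(h^{-1}(\eta))$ and $f_m=n_m/N_m$, and let $y_s$ denote the sample. The hierarchical Bayes estimator of the $m$th stratum mean $\overline Y_m$ is

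$$\widehat{\overline Y}{}_m^{\rm HB}=f_m\bar y_m+(1-f_m)\hat\mu_m,\qquad \hat\mu_m=E[\mu(\eta_m)|y_s].$$

It therefore suffices to study $\hat\mu_m-\bar y_m$. As in [9], we regard the sample means as real arguments.

Let $L_i(\eta)$ be the likelihood of stratum $i$. We assume that it is bounded, as it is for discrete data and whenever $\bar y_i\in\psi'(\Theta)$, and we scale it to have supremum 1. Let $k_r$ be the $N(0,r^{-1})$ density, and define

$$M_i(\beta,r)=\int L_i(\beta+u)k_r(u)\,du,\qquad q_\beta(\eta)=\int_0^\infty k_r(\eta-\beta)\prod_{i<m}M_i(\beta,r)\,\pi(r)\,dr.$$

The posterior density of $\eta_m$ is proportional to $L_mq$, where $q=\int q_\beta\,d\beta$. Since $M_i\le1$, we have $0<q\le1$.

Let $S(t)=\sum_{i<m}\min(n_i,t)$. The *effective number of strata* $\nu$ is the unique positive solution of $S(\nu)=\nu^2$. It satisfies $(m-1)^{1/2}\le\nu\le m-1$. If $n_i=k$ for all $i<m$, then $\nu=\min[m-1,\{(m-1)k\}^{1/2}]$. Because $S(t)$ is nondecreasing and $S(t)/t$ is nonincreasing,

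$$\min(\nu^2,\nu t)\le S(t)\le\max(\nu^2,\nu t),\qquad t>0.\tag{2.2}$$

Thus $\nu=o(t)$ if and only if $S(t)=o(t^2)$. In particular, (1.1) is equivalent to $\nu=o(n_m)$.

For $i<m$, let $I_i,J_i\in(0,\infty]$ satisfy $(\log L_i)''\ge-I_i$ and $L_i''\ge-J_iL_i$ on $\mathbb R$. Infinite values are always allowed. Define

$$w_i(x)=\min\Big\{\frac{xI_i}{x+I_i},J_i\Big\},\qquad \Lambda^2=\max_{x\ge0}\Big\{(b+3)x+\sum_{i<m}w_i(x)-ax^2\Big\},\tag{2.3}$$

where the fraction is read as $x$ if $I_i=\infty$.

LEMMA 2.1. *The functions $\log q_\beta$, $\beta\in\mathbb R$, and $\log q$ are Lipschitz on $\mathbb R$ with constant $\Lambda$.*

REMARK 2.1. We always have $\Lambda\le(b+m+2)/(2\sqrt a)$. If $\min(I_i,J_i)\le\kappa n_i$ for some $\kappa\ge1$ and all $i<m$, then $\sum w_i(x)\le\kappa S(x)\le\kappa(\nu^2+\nu x)$. Hence

$$\Lambda^2\le\kappa\nu^2+(b+3+\kappa\nu)^2/(4a),\tag{2.4}$$

and $\Lambda=O(\nu)$.

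THEOREM 2.1. *Suppose that $\Theta=\mathbb R$ and that $h'$ and $h''/h'$ are bounded. For every sample with a proper posterior, $\hat\mu_m$ exists and*

$$|\hat\mu_m-\bar y_m|\le\frac{\phi}{n_m}\Big(\Lambda\sup h'+\sup|h''/h'|\Big).$$

*For the canonical link $h(\theta)=\theta$, the bound is $\phi\Lambda/n_m$.*

The Appendix verifies that we may take $I_i=n_i/\phi$ for normal data, $I_i=n_i/4$ for the logit model, $I_i=n_i$ for the probit model and $J_i=n_i\bar y_i+1/4$ for the Poisson log-linear model. Theorem 2.1 applies in all four cases. It includes strata whose observations are all zero, and in the first three cases the bound does not involve the data. The next result shows that its constant cannot be lowered.

THEOREM 2.2. *Consider normal data with $h(\theta)=\theta$, and take $I_i=n_i/\phi$ and $J_i=\infty$ in (2.3). If $m\to\infty$ and (1.1) holds, then*

$$\sup_{\bar y_1,\dots,\bar y_m\in\mathbb R}|\hat\mu_m-\bar y_m|\sim\phi\Lambda/n_m.$$

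With equal sample sizes, the right side is asymptotic to $\phi m/(2\sqrt a\,n_m)$. If $n_1,\dots,n_{m-1}$ are bounded, it is asymptotic to $(\phi\sum_{i<m}n_i)^{1/2}/n_m$, whatever the values of $a$ and $b$.

Now suppose that the data are normal, $h(\theta)=\theta$ and $\phi$ is unknown, with $1/\phi$ uniform on $(0,\infty)$ independently of $(\beta,r)$. This is case (ii) of [9]. Let $n_T=\sum_in_i$, let $\bar y$ be the mean of all the observations $y_{ij}$, and let $\Lambda_1$ be the constant $\Lambda$ of Theorem 2.2 at $\phi=1$.

THEOREM 2.3. *Suppose that the observations are not all equal in at least one stratum, and put $s^2=\sum_{i,j}(y_{ij}-\bar y)^2/(n_T-m)$. Then the posterior is proper and*

$$|\hat\mu_m-\bar y_m|\le(s+s^2)\Lambda_1/n_m.$$

**3. Limiting behavior for a general family and link.** For $y\in\psi'(\Theta)$, define $\theta_y$ by $\psi'(\theta_y)=y$ and put $\eta_y=h(\theta_y)$. Let

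$$D(y,\eta)=\phi^{-1}\{y\theta_y-\psi(\theta_y)-y\theta+\psi(\theta)\},\qquad\theta=h^{-1}(\eta),$$

so that $L_i=\exp\{-n_iD(\bar y_i,\cdot)\}$. Fix an interval $K=[y_-,y_+]\subset\psi'(\Theta)$ with $y_-<y_+$. We need one condition.

(R) *For some integer $n_0\ge1$, $\int\{1+|\mu(\eta)|\}e^{-n_0D(y,\eta)}\,d\eta<\infty$ for $y=y_-$ and $y=y_+$.*

REMARK 3.1. Condition (R) holds with $n_0=1$ for every family with $\Theta=\mathbb R$ and canonical link, and for the probit model. It holds with any $n_0>\phi$ for gamma data with log link. If (R) fails at $y$, then $\hat\mu_m$ does not exist at $\bar y_1=\dots=\bar y_m=y$ for any $m$ or any sample sizes. These statements are verified in the Appendix.

Define

$$\Delta=\sup\{|\hat\mu_m-\bar y_m|:\bar y_1,\dots,\bar y_m\in K\}.$$

THEOREM 3.1. *Assume (R), and let $n_i\ge n_0$ for all $i$. There are positive constants $c$, $C$ and $m_0$, depending only on the family, $h$, $\phi$, $a$, $b$, $K$ and $n_0$, with the following properties.*

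(i) *The estimator exists for all $\bar y_1,\dots,\bar y_m\in K$, and $\Delta\le C\min(1,\nu/n_m)$.*

(ii) *If $\min(m,n_m)\ge m_0$, then $\Delta\ge c\min(1,\nu/n_m)$. This remains true if $\bar y_1,\dots,\bar y_{m-1}$ are all held at a prescribed interior point $y_0$ of $K$, with $c$ and $m_0$ depending also on $y_0$.*

*In particular, as $n_m\to\infty$, $\Delta\to0$ if and only if (1.1) holds.*

For bounded $m$, part (i) identifies the limit in [9] as $\bar y_m$ and gives the uniform rate $1/n_m$. Neither regularity condition of [9] is required.

**4. Design-consistency.** Consider a sequence of populations and designs with fixed stratum sample sizes, such that $n_m\to\infty$ and $\limsup f_m<1$. An estimator is design-consistent if its difference from $\overline Y_m$ tends to zero in design probability. Given a direct estimator $\bar y_{mw}$, the corrected estimator of [9] is

$$\widehat{\overline Y}_m=\widehat{\overline Y}{}_m^{\rm HB}-\bar y_m+\bar y_{mw}=\bar y_{mw}+(1-f_m)(\hat\mu_m-\bar y_m).\tag{4.1}$$

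THEOREM 4.1. *Assume the conditions of Theorem 3.1.*

(i) *If (1.1) holds, then for all populations with values in $K$ and all designs, $\widehat{\overline Y}_m$ is design-consistent whenever $\bar y_{mw}$ is.*

(ii) *Suppose that (1.1) fails, and let $y_0$ be interior to $K$. There are populations with values in $\{y_-,y_0,y_+\}$ for which $\widehat{\overline Y}_m$ is not design-consistent under stratified simple random sampling with $\bar y_{mw}=\bar y_m$.*

(iii) *We have $n_m^{1/2}(\widehat{\overline Y}_m-\bar y_{mw})\to0$ uniformly over $\bar y_1,\dots,\bar y_m\in K$ if and only if $\sum_{i<m}\min(n_i,n_m^{1/2})=o(n_m)$.*

With equal sample sizes, consistency thus requires $m=o(n_m)$, and root-$n_m$ equivalence with the direct estimator requires $m=o(n_m^{1/2})$.

REMARK 4.1. By Theorem 2.1 and (2.4), part (i) extends to all binary populations under the logit or probit link, and to bounded counts under the Poisson model, provided the posterior is proper. By Theorem 2.3, it extends to normal data with unknown $\phi$ when $s$ is bounded. For the Poisson model, the values in part (ii) can be $1,2,3$. For binary data, the proof of (ii) applies when $n_1,\dots,n_{m-1}$ are even and the design draws equally many zeros and ones from each of those strata.

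**5. Concluding remarks.** The range of validity of the limit in [9], and of the correction based on it, is governed by the single ratio $\nu/n_m$. This ratio can be computed from the sample sizes before any data are collected. It describes the worst case, in which the other strata agree with one another and the stratum of interest differs from them. We have found the exact constant only for normal data, and for unknown dispersion we have proved only the upper bound. The exponential tail of the prior on $r$ is used throughout, and priors with heavier tails may have different thresholds.

## APPENDIX

**Proof of Lemma 2.1.** Fix $\beta$, and let $M_i'$ denote the derivative in $r$. We first show that

$$2r^2M_i'/M_i\le w_i(r).\tag{A.1}$$

Estimates of this kind are familiar for the heat equation; compare Li and Yau [10]. Since $2r^2\partial_rk_r(u)=(r-r^2u^2)k_r(u)=-k_r''(u)$,

$$2r^2M_i'=-\int L_i(\beta+u)k_r''(u)\,du\le rM_i.\tag{A.2}$$

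If $J_i<\infty$, then $0\le L_i\le1$ and $L_i''\ge-J_i$, so Taylor's formula gives $|L_i'|\le1+J_i/2$. Two integrations by parts in (A.2) then give $2r^2M_i'\le J_iM_i$.

If $I_i<\infty$, the function $\gamma(u)=L_i(\beta+u)\exp(I_iu^2/2)$ is log-convex, and hence convex. For standard normal $Z$,

$$(1+I_i/r)^{1/2}M_i=E\gamma\{(r+I_i)^{-1/2}Z\}.$$

By convexity and the symmetry of $Z$, the right side is nonincreasing in $r$. Logarithmic differentiation gives $2r^2M_i'/M_i\le rI_i/(r+I_i)$. This proves (A.1).

Next fix $u=\eta-\beta$, and let $E$ refer to the probability density

$$p(r)\propto r^{(b-1)/2}e^{-(a+u^2)r/2}\prod_{i<m}M_i(\beta,r).$$

Then $(\log q_\beta)'(\eta)=-uEr$. By (A.1),

$$2(r^2p)'\le\Big\{(b+3)r+\sum_{i<m}w_i(r)-(a+u^2)r^2\Big\}p.$$

The function $r^2p$ vanishes at $0$ and $\infty$, so the right side has a nonnegative integral. The expression in braces is concave in $r$. With $x=Er$, Jensen's inequality gives

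$$u^2x^2\le(b+3)x+\sum_{i<m}w_i(x)-ax^2\le\Lambda^2.$$

Thus $q_\beta(\eta')\le e^{\Lambda|\eta'-\eta|}q_\beta(\eta)$ for all $\eta,\eta'$. Integration over $\beta$ gives the same inequality for $q$. ∎

For later use, note that the last paragraph needs only the concavity of the $w_i$ and the validity of (A.1) at the given $\beta$.

**Proof of Theorem 2.1.** Let $\Lambda'=\Lambda\sup h'+\sup|h''/h'|$. By Lemma 2.1, the posterior density $p$ of $\theta_m$ is locally Lipschitz, and almost everywhere

$$p'=\{n_m\phi^{-1}(\bar y_m-\psi')+e\}p,\qquad|e|\le\Lambda'.$$

Since $p$ is integrable, it tends to zero along some sequences $s_k\to-\infty$ and $t_k\to\infty$. Integrating over $[0,t_k]$ shows that $\int_0^{t_k}(\psi'-\bar y_m)p$ is bounded above. As $\psi'$ is increasing, $\psi'p$ is integrable on $[0,\infty)$. The negative half-line is treated in the same way. Now integrate over $[s_k,t_k]$ and let $k\to\infty$. This gives $n_m\phi^{-1}(\hat\mu_m-\bar y_m)=\int ep$, which proves the theorem. ∎

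*Verification of the conditions of Theorem* 2.1.

EXAMPLE 1. For normal data with canonical link, $-(\log L_i)''=n_i/\phi$.

EXAMPLE 2. For the logit model, $-(\log L_i)''=n_i\mu(1-\mu)\le n_i/4$. For the probit model, $(\log\Phi)''>-1$, because $1+(\log\Phi)''$ is the variance of a truncated normal law. Hence $I_i=n_i$ is allowed. As functions of $\eta$, $h'$ equals $G=\Phi(1-\Phi)/\Phi'$ and $h''/h'$ equals $G'=1-2\Phi+\eta G$. Both are bounded, by the Mills ratio inequality.

EXAMPLE 3. For the Poisson model, put $z=n_i(e^\eta-\bar y_i)$. Then $-L_i''/L_i=n_i\bar y_i+z-z^2\le n_i\bar y_i+1/4$.

**Proof of Theorem 2.2.** The upper bound is Theorem 2.1. For the lower bound, put $W=\sum_{i<m}w_i$, $F(x)=(b+3)x+W(x)$ and $I_m=n_m/\phi$. Let $x_*$ attain the maximum in (2.3), so that $F'(x_*)=2ax_*$. Take $\bar y_i=0$ for $i<m$, and $\bar y_m=y:=\Lambda/x_*$. By the concavity of $F$,

$$T:=F(x_*)/x_*=(a+y^2)x_*\ge2ax_*.$$

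Hence $x_*\le\Lambda/\sqrt a$, which is $o(I_m)$ by (2.4) and (1.1). Also $2ax_*=F'(x_*)\ge(m-1)(1+\phi x_*)^{-2}$. Therefore $x_*\to\infty$ and $T\to\infty$.

Define $\omega(r)$ by $1/\omega=1/r+1/W(r)+1/I_m$. Given $r$ and the other strata, $\bar y_m$ has the predictive law $N(0,1/\omega)$. The usual normal calculations give

$$I_m(y-\hat\mu_m)=yE[\omega(r)|y_s],$$

and the posterior density of $r$ is

$$p(r)\propto\pi(r)\Big(\prod_{i<m}w_i^{1/2}\Big)W^{-1/2}\omega^{1/2}e^{-y^2\omega/2}.$$

We have $rw_i'/w_i=w_i/r$ and $rW'\le W$. The latter implies $0\le\omega'\le\omega/r\le1$. Consequently, for $0<\varepsilon<1/2$ and $r\le(1-\varepsilon)x_*$,

$$2\,\frac{d\log\{rp(r)\}}{d\log r}\ge\frac{F(r)}r-4-(a+y^2)r\ge\varepsilon T-4.$$

Put $r_\varepsilon=(1-2\varepsilon)x_*$. Since $rp(r)$ is the density of $\log r$, for large $T$ we obtain

$$P(r\le r_\varepsilon|y_s)\le\{(1-2\varepsilon)/(1-\varepsilon)\}^{(\varepsilon T-4)/2}\to0.$$

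Moreover, $r_\varepsilon/\omega(r_\varepsilon)\le1+(T-b-3)^{-1}+x_*/I_m\to1$. As $\omega$ is increasing, $I_m(y-\hat\mu_m)\ge\{1-o(1)\}(1-2\varepsilon)\Lambda$. Let $\varepsilon\to0$. ∎

**Proof of Theorem 2.3.** Integrating out the $\theta_i$ and $\beta$ leaves the likelihood of $n_T-1$ orthonormal contrasts. After diagonalizing their covariance matrix, we may write the joint posterior density of $(\phi,r)$ as a multiple of $\pi(r)\phi^{-2}\ell(\phi)$, where

$$\ell(\phi)=\prod_{j=1}^{n_T-1}(\phi+c_j)^{-1/2}\exp\{-z_j^2/(2\phi+2c_j)\}.$$

Here the $c_j\ge0$ depend on $r$, and $\sum z_j^2=(n_T-m)s^2$. Exactly $n_T-m$ of the $c_j$ vanish. The corresponding $z_j^2$ add up to the within-strata sum of squares $S_W>0$. Thus $\ell(\phi)\le\phi^{-(n_T-1)/2}e^{-S_W/(2\phi)}$. It follows that the posterior is proper and that $\ell$ vanishes at $0$ and $\infty$. The identity $\int\ell'(\phi)\,d\phi=0$ gives, conditionally on $r$ and $y_s$,

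$$(n_T-m)E\phi\le\sum_jE\frac{\phi^2}{\phi+c_j}=\sum_jz_j^2E\frac{\phi^2}{(\phi+c_j)^2}\le(n_T-m)s^2.$$

Hence $E[\phi|y_s]\le s^2$.

Write $F_\phi$ and $\Lambda_\phi$ for the quantities in the preceding proof at dispersion $\phi$. If $\phi\ge1$, then $F_\phi\le F_1$. If $\phi\le1$, then

$$F_\phi(x)-ax^2=\phi^{-1}F_1(\phi x)-ax^2\le\phi^{-1}\{F_1(\phi x)-a(\phi x)^2\}.$$

In both cases $\phi\Lambda_\phi\le(\phi+\phi^{1/2})\Lambda_1$. Apply Theorem 2.1 conditionally on $\phi$, and then Jensen's inequality. ∎

*Verification of Remark* 3.1. Note that

$$\partial_\eta D=\phi^{-1}\{\mu(\eta)-y\}/G(\eta),\qquad G=h'\circ h^{-1}.\tag{A.3}$$

Thus $D$ is strictly monotone on each side of $\eta_y$. For the canonical link on $\mathbb R$ it is also convex, so $e^{-D}$ is integrable, and (A.3) gives $\int|\mu-y|e^{-D}=2\phi$. For the probit model, $e^{-D}\propto\Phi^y(1-\Phi)^{1-y}$. For the gamma model, $\mu=e^\eta$ and $\phi D=ye^{-\eta}+\eta-1-\log y$. Condition (R) follows in each case.

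Conversely, suppose that $\hat\mu_m$ exists when all the sample means equal $y$. Then $\int\prod_{i\le m}M_i(\beta,r)\,d\beta<\infty$ for some $r$. By monotonicity, $M_i(\beta,r)\ge L_i(\beta)\int_0^1k_r$ when $|\beta-\eta_y|\ge1$. Hence $e^{-n_TD}$ is integrable. Having monotone tails, it is $O(1/|\eta|)$.

For $|\beta|\le1$ and $r\le1$, each $M_i$ is at least a constant times $r^{1/2}$. Restricting the integral defining $q$ to $|\beta|\le1$ and $r\le(1+|\eta|)^{-2}$ shows that $q(\eta)$ is at least a constant times $(1+|\eta|)^{-(b+m)}$. Thus $e^{-n_0D}=O(L_mq)$ for $n_0\ge n_m+(b+m)n_T$. Since $(1+|\mu|)L_mq$ is integrable, the integral in (R) is finite at $y$.

**Proof of Theorem 3.1(i).** From now on, $c$ and $C$ denote positive constants, changing from line to line, with the dependence allowed in the theorem. By (A.3) and compactness, for $y\in K$,

$$D(y,\eta)\ge c\min\{(\eta-\eta_y)^2,1\},\qquad D(y,\eta)\le C(\eta-\eta_y)^2\ \text{ if }|\eta-\eta_y|\le1.\tag{A.4}$$

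Since $\partial_yD=\phi^{-1}(\theta_y-\theta)$, we have $D(y,\eta)\ge D(y_+,\eta)$ for $\eta\ge\eta_{y_+}$, and similarly on the left. Hence the integral in (R) is bounded over $y\in K$, and $\inf_{y\in K}D(y,\eta)\to\infty$ as $|\eta|\to\infty$. With (A.4), this gives, for $n\ge n_0$,

$$cn^{-1/2}\le\int_{|\eta-\eta_y|\le1}e^{-nD}\,d\eta\le\int(1+|\mu|)e^{-nD}\,d\eta\le Cn^{-1/2}.\tag{A.5}$$

As $q\le1$, the estimator exists. Let $U=[\eta_{y_-}-2,\eta_{y_+}+2]$. For a constant $B$ with $U\subset[-B,B]$, write $q=q_1+q_2$, where $q_1=\int_{|\beta|\le B}q_\beta\,d\beta$.

*Step 1: the contribution of large $|\beta|$.* By (A.5), there is $c_0>0$ such that $M_i\ge c_0n_i^{-1/2}$ for $|\beta|\le1$ and $1\le r\le2$. Hence $\inf_Uq\ge c\prod_{i<m}(c_0n_i^{-1/2})$. For $|\beta|>B$ and any $r$, the inequality $k_r(u)\le1/|u|$ gives

$$M_i\le\sup_{|\eta|\ge B/2}L_i(\eta)+\frac2B\int L_i.$$

Fix $B$ so large that the right side is at most $c_0n_i^{-1/2}/2$, for all $n_i\ge n_0$ and $\bar y_i\in K$. Since $\int k_r(\eta-\beta)\,d\beta=1$, it follows that

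$$\sup_{\mathbb R}q_2\le C2^{-m}\inf_Uq.\tag{A.6}$$

*Step 2: the contribution of bounded $\beta$.* Let $|\beta|\le B$. Take a smooth function $\zeta$ with $0\le\zeta\le1$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. If $r\ge1$, then $k_r''(u)\ge0$ for $|u|\ge1$. Writing $L(u)=L_i(\beta+u)$ and $l=\log L$, we obtain from (A.2)

$$2r^2M_i'\le-\int\zeta^2Lk_r''=-\int(\zeta^2L)''k_r.$$

On $[-2,2]$ we have $|l''|\le Cn_i$, so that

$$(\zeta^2L)''/L=\zeta^2l''+(\zeta l'+2\zeta')^2-4\zeta'^2+(\zeta^2)''\ge-Cn_i.$$

Together with (A.2), which also covers $r<1$, this shows that (A.1) holds at $\beta$ with $w_i(r)=\min(r,\kappa n_i)$, for a constant $\kappa\ge1$. By the proof of Lemma 2.1 and (2.4), $\log q_\beta$ has Lipschitz constant $C\nu$. The same is then true of $\log q_1$.

Using $w_i(r)=r$ instead shows that $\log q_2$ has Lipschitz constant $Cm$. Also $q_\beta$ is largest at $\beta$, so $\sup q_\beta\le e^{C\nu}\inf_Uq_\beta$ for $|\beta|\le B$. Combining these facts with (A.6) gives

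$$|q'|\le C\nu q\ \text{ a.e. on }U,\qquad\sup_{\mathbb R}q\le e^{C\nu}\inf_Uq.\tag{A.7}$$

*Step 3: the bound for small $\nu/n_m$.* Write $n=n_m$ and $y=\bar y_m$, and let $E$ refer to the posterior law of $\eta_m$. Fix a smooth function $\chi$ supported in $U$, with $0\le\chi\le1$ and $\chi=1$ on $[\eta_{y_-}-1,\eta_{y_+}+1]$. The derivative of $\chi Ge^{-nD}q$ has integral zero. By (A.3) and (A.7),

$$n\phi^{-1}|E[(\mu-y)\chi]|=|E[(\chi G)'+\chi Gq'/q]|\le C\nu.$$

Where $\chi<1$, we have $D\ge c$. Hence (A.5) and (A.7) give

$$E[|\mu-y|(1-\chi)]\le Cn^{1/2}e^{C\nu-cn}.$$

For a small constant $\varepsilon>0$ and $\nu\le\varepsilon n$, the last bound is at most $C/n$. Thus $\Delta\le C\nu/n$ in this range.

*Step 4: boundedness.* It remains to show that $E|\mu|\le C$ in all cases. By (A.5) and (A.6), $\int|\mu|L_mq_2\le C\int L_mq$. The function $v=e^{-(n-n_0)D}q_1$ is nonincreasing on $[B,\infty)$, because both of its factors are. Therefore

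$$\int_{B+1}^\infty|\mu|L_mq_1\le Cv(B+1)\le C\int_B^{B+1}L_mq_1.$$

The left tail is treated in the same way, and $\mu$ is bounded on $[-B-1,B+1]$. Hence $E|\mu|\le C$. ∎

**Proof of Theorem 3.1(ii).** Let $\bar y_i=y_0$ for $i<m$. Adding a constant to $h$ does not change $\hat\mu_m$, so we may assume that $\eta_{y_0}=0$. Fix $0<\delta\le1$ with $\mu([-4\delta,4\delta])\subset K$. Let $Q$ be the law with density proportional to $q$; it is proper because $L_1$ is integrable. We first prove that, for large $\nu$,

$$Q(|\eta|>2\delta)\le Ce^{-c\nu}.\tag{A.8}$$

*Step 1: two bounds on $M_i$.* Write $M_i=EL_i(X)$ with $X\sim N(\beta,r^{-1})$. There are constants $c_1>0$ and $C_1\ge1$ such that, for every $r_1\ge1$,

$$M_i\le(1+c_1n_i/r_1)^{-1/2}\quad\text{if }r\le r_1,\tag{A.9}$$

$$M_i\ge(1+C_1n_i/r)^{-1/2}\quad\text{if }r\ge1,\ |\beta|\le r^{-1/2}.\tag{A.10}$$

For (A.9), put $t=n_i/r_1$. By (A.5), $M_i\le r_1^{1/2}\int L_i\le Ct^{-1/2}$, which suffices for large $t$. The event $|X|\ge r_1^{-1/2}$ has probability at least $P(|Z|\ge1)>0.3$. By (A.4), $M_i\le1-0.3(1-e^{-ct})$, which suffices for bounded $t$.

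For (A.10), put $t=n_i/r$. By (A.4), $1-L_i(X)\le Cn_iX^2$ for all $X$. Hence $M_i\ge1-2Ct$, which suffices for small $t$. The event $|X|\le\max(n_i,r)^{-1/2}$ has probability at least $c\min(1,t^{-1/2})$, and $L_i(X)\ge c$ on it. This suffices for $t$ bounded away from zero.

*Step 2: concentration of $Q$.* Let $P$ be the posterior law of $(\beta,r)$ given the first $m-1$ strata. By (A.4), there is $c_2>0$ such that $L_i(\eta)\le e^{-c_2n_i}$ for $|\eta|\ge\delta/2$. Put

$$R=\nu\min\Big\{1,\frac1{5a},\frac{c_2}{4a}\Big\},\qquad r_1=\frac{c_1R}{2C_1},\qquad H_i=(1+C_1n_i/R)^{-1/2}.$$

Take $\nu$ so large that $R,r_1\ge1$. Integrating (A.10) over $R\le r\le R+1$ and $|\beta|\le r^{-1/2}$ shows that the normalizing constant of $P$ is at least $cR^{-3/2}e^{-aR/2}\prod_{i<m}H_i$. Also $\int M_1\,d\beta=\int L_1\le CH_1$. For any set $\mathcal E$ of values of $(\beta,r)$, therefore,

$$P(\mathcal E)\le CR^{3/2}e^{aR/2}\sup_{\mathcal E}\prod_{i=2}^{m-1}(M_i/H_i).\tag{A.11}$$

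On $\mathcal E_1=\{r\le r_1\}$, put $x_i=C_1n_i/R\ge n_i/\nu$. By (A.9),

$$M_i/H_i\le\{(1+x_i)/(1+2x_i)\}^{1/2}\le\exp\{-\min(1,x_i)/5\}.$$

By the definition of $\nu$, the product in (A.11) is at most $e^{-(\nu-1)/5}$.

On $\mathcal E_2=\{r>r_1,|\beta|>\delta\}$, split the integral defining $M_i$ at $|u|=\delta/2$. This gives

$$M_i\le e^{-c_2n_i}+Cn_i^{-1/2}\sup_{r>r_1}r^{1/2}e^{-r\delta^2/8}.$$

The supremum tends to zero as $\nu\to\infty$. Moreover, $1/H_i$ is bounded both by $\exp\{C_1n_i/(2R)\}$ and by $(2C_1n_i)^{1/2}$. Hence $M_i/H_i\le e^{-c_2/2}+o(1)\le e^{-c_2/4}$ for large $\nu$, uniformly in $n_i$. Since $m-2\ge\nu-1$, the product in (A.11) is at most $e^{-c_2(\nu-1)/4}$.

The choice of $R$ now gives $P(\mathcal E_1\cup\mathcal E_2)\le Ce^{-c\nu}$. Outside $\mathcal E_1\cup\mathcal E_2$, the conditional probability of $|\eta_m|>2\delta$ is at most $2e^{-r_1\delta^2/2}$. This proves (A.8).

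*Step 3: concentration forces shrinkage.* We use the differentiation behind Tweedie's formula [4]. Write $n=n_m$, let $\hat\mu(y)$ be the estimator at $\bar y_m=y$, and put

$$\Delta_0=\sup_{y\in K}|\hat\mu(y)-y|,\qquad A(y)=\int e^{-nD(y,\eta)}Q(d\eta).$$

The posterior laws form an exponential family in $y$ with statistic $\theta=\theta_m$. By (A.5), we may differentiate under the integral in the interior of $K$, obtaining

$$(\log A)'(y)=n\phi^{-1}(E\theta-\theta_y),\qquad\hat\mu'(y)=n\phi^{-1}\operatorname{Cov}\{\psi'(\theta),\theta\}\ge0.\tag{A.12}$$

Fix a compact neighborhood $K'$ of $K$ in $\psi'(\Theta)$. We may assume that $\hat\mu(K)\subset K'$, since otherwise $\Delta_0\ge c$. For $z\in K'$ and all $\theta\in\Theta$,

$$\Big|\theta-\theta_z-\frac{\psi'(\theta)-z}{\psi''(\theta_z)}\Big|\le C(\theta-\theta_z)\{\psi'(\theta)-z\}.$$

Near $\theta_z$ this is Taylor's theorem. Elsewhere it holds because the two factors on the right have the same sign and are bounded away from zero. Take $z=\hat\mu(y)$ and then posterior expectations. The result is $|E\theta-\theta_{\hat\mu(y)}|\le C\operatorname{Cov}\{\psi'(\theta),\theta\}$. By (A.12), $|(\log A)'|\le C(\hat\mu'+n\Delta_0)$. Integration over $K$ gives

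$$\log\Big(\sup_KA\big/\inf_KA\Big)\le C(1+n\Delta_0).\tag{A.13}$$

On $K$, the derivative $\partial_y^2D=1/\{\phi\psi''(\theta_y)\}$ is bounded above and away from zero. Hence $\int_Ke^{-nD(y,\eta)}\,dy$ is at most $Cn^{-1/2}$ for all $\eta$, and at least $cn^{-1/2}$ for $|\eta|\le2\delta$. Let $K_1=\mu([3\delta,4\delta])$. For $y\in K_1$ and $|\eta|\le2\delta$, we have $D\ge c$. By (A.8), for large $\nu$,

$$\int_KA\ge cn^{-1/2},\qquad\int_{K_1}A\le C(e^{-cn}+n^{-1/2}e^{-c\nu}).$$

The left side of (A.13) is therefore at least $c\min(n,\nu)-C$. Since $\nu\ge(m-1)^{1/2}$, we conclude that $\Delta_0\ge c\min(1,\nu/n)$ once $\min(m,n)$ is large. This proves (ii). The last assertion of the theorem follows from (i), (ii) and (2.2). ∎

**Proof of Theorem 4.1.** Parts (i) and (iii) follow from (4.1), Theorem 3.1 and (2.2), with $t=n_m$ and $t=n_m^{1/2}$, respectively.

For (ii), pass to a subsequence on which $\nu/n_m$ is bounded away from zero. Give every unit in the first $m-1$ strata the value $y_0$. Apply Theorem 3.1(ii) to a compact interval inside the interior of $K$ that has $y_0$ as an interior point. This yields $y^*$ with $|\hat\mu(y^*)-y^*|\ge c$, and we may take $c$ smaller than the distance of that interval from the endpoints of $K$.

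By (A.12), $\hat\mu$ is nondecreasing. Hence $|\hat\mu(y)-y|\ge c/2$ on an interval of length $c/2$ in $K$ that has $y^*$ as an endpoint. Fill stratum $m$ with the values $y_-$ and $y_+$ so that $\overline Y_m$ is within $O(1/N_m)$ of the midpoint of this interval. Under simple random sampling, Chebyshev's inequality gives $\bar y_m-\overline Y_m\to0$ in probability. By (4.1), with design probability tending to one,

$$|\widehat{\overline Y}_m-\overline Y_m|\ge(1-f_m)c/4.$$

Since $\limsup f_m<1$, the estimator is not design-consistent. ∎
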